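\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\PD}{\mathrm{PD}}

\begin{document}

\title{A Poisson--Dirichlet limit theorem for spurious admixture among densely spaced reference populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the supervised admixture model, the ancestry proportions of an individual are estimated by maximum likelihood from $M$ markers and $K$ reference populations. We ask what the estimate looks like when a fixed region is covered by more and more reference populations. We assume that these are equally spaced along a line or a tree, and that the individual descends from a fixed finite set of them. Markers are independent and bi-allelic. Allele frequencies are known, bounded away from 0 and 1, and vary in space as a smooth increasing function of a Brownian motion. As $M\to\infty$, the estimator is consistent if and only if $K/M\to0$. If $K/M\to\infty$, each true ancestry proportion is broken into pieces whose relative sizes are asymptotically Poisson--Dirichlet distributed. The parameter is the degree of the source in the tree. For a non-admixed individual from the interior of a line, the largest estimated proportion then exceeds $1/2$ with limiting probability $2\log2-1\approx0.39$. For such an individual, the central $1-\alpha$ of the geographically ordered barplot is a confidence interval for the place of origin. Its asymptotic level is at least $1-\alpha$ however $K$ depends on $M$, and equals $1-\alpha$ if $K/M\to\infty$.
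\end{abstract}

\section{Introduction}
The admixture model \citep{Pritchard2000,Alexander2009} explains the genotype of an individual by a vector $q$ of ancestry proportions from $K$ populations, the individual admixture (IA). In the supervised setting, allele frequencies are taken from a reference database, $q$ is estimated by maximum likelihood (ML) from $M$ markers, and the estimate $\hat q$ is shown as a barplot.

\citet{PR2022} derived error bars for such barplots. Two of their observations are our starting point. In simulations with up to ten populations, adding reference populations increased the estimated admixture. In forensic data, the largest error bars occurred between neighbouring regions, such as Europe and the Middle East. When a database is refined geographically, both effects act together, since there are more populations and they are more alike. This raises the following question: \emph{What becomes of the barplot of a given individual when the same region is covered by ever more reference populations?} One might expect the bar to remain dominated by one population near the true origin, or to dissolve into many tiny pieces. We show that, for Brownian allele frequencies on a line or tree, neither happens. The bar consists mostly of a few large pieces, whose limit law depends neither on the amount of drift nor on the distribution of allele frequencies.

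Let us briefly review earlier work. The variance of $\hat q$ for large $M$ was studied by \citet{Pfaff2004} and \citet{PR2022}. \citet{Heinzel2025} obtains the limit law when $q$ lies on the boundary of the simplex, as the projection of a Gaussian vector onto a cone. \citet{Dette2026} test whether $\max_kq_k$ exceeds a threshold. In these results, $K$ is fixed and $\hat q$ is consistent. It is well documented that continuous spatial structure and other model violations produce artefacts in principal components and barplots \citep{NS2008,Bradburd2018,Lawson2018}. In our setting, by contrast, the admixture model is correct and the true sources are in the database.

Mathematically, $\hat q$ is an ML-estimator of a mixing distribution \citep{Lindsay1983}; see \citet{ZV2026} for finitely supported mixing distributions and smooth kernels. Our kernel is rough, as in the point impact models of \citet{LM2009} and \citet{MS2010}. They fit a single location on Brownian-like predictors, which corresponds to an all-or-nothing classifier, and the spatial scale $1/M$ that we use already appears there. Locally, our problem resembles isotonic regression at a jump, as studied by \citet{AH2002}. To identify the limit we use the description of the concave majorant of Brownian motion by \citet{Groeneboom1983}. The stick-breaking structure of its slopes is known; see e.g.\ \citet{OP2022}.

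Our contribution is threefold. Theorem~\ref{T1} gives the local limit of $\hat q$ for every growth rate of $K$, and shows that consistency is lost when $K$ is of order $M$. Theorem~\ref{T2} gives the Poisson--Dirichlet limit of the entries of $\hat q$ if $K/M\to\infty$, with no upper bound on $K$. Theorem~\ref{T3} shows that the spurious admixture of a non-admixed individual, whose origin is neither an end point nor a branch point of the tree, yields a confidence region for this origin. Section~\ref{S3} evaluates the limits numerically. We first fix some notation.

\begin{remark}[Notation]
We write $\langle\mu,f\rangle=\int f\,d\mu$, and $x^+,x^-$ for positive and negative parts. On $\mathbb R^M$, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ the maximum norm. Convergence in distribution is denoted by $\Rightarrow$, and finite measures carry the weak topology. Constants $C$ may change from line to line, but do not depend on $M$ or $K$. For a function on a metric space, $|f|_\gamma$ is its $\gamma$-H\"older seminorm. If two probability measures have difference $\mu$ and $L^1$-Wasserstein distance $\omega$, an optimal coupling and Jensen's inequality give
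\begin{equation}\label{eq:holder}
|\langle\mu,f\rangle|\le|f|_\gamma\,\omega^\gamma,\qquad0<\gamma\le1.
\end{equation}
The Poisson--Dirichlet distribution $\PD(\theta)$ is the law of the ranked jumps of a standard gamma subordinator on $[0,\theta]$, divided by their sum. These ratios are independent of the sum. Moreover, $\PD(1)$ is the law of the ranked pieces into which $(0,1)$ is cut by a Poisson process of intensity $dx/x$, i.e.\ by uniform stick-breaking; see \citet[Chapter~9]{Kingman1993}.
\end{remark}

\section{Model and main results}
The \emph{habitat} $\HH$ is a finite tree whose edges are intervals of length one, with path metric $\rho$ and a root vertex $o$. Vertices of degree two are allowed. The main example is an interval, which we call a \emph{cline}. Divide every edge into $n=n_M$ equal parts, and let $\HH_n$ be the set of division points, including the vertices. Each point of $\HH_n$ is a reference population. Thus $K=|\HH_n|$ is one plus $n$ times the number of edges.

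\begin{assumption}\label{A1}
The frequency of the reference allele at marker $m$ and location $s$ is $p_m(s)=\phi(G_m(s))$. Here, $G_1,G_2,\dots$ are independent and identically distributed. Each starts from an arbitrary random value at $o$ and, independently of this value, has independent standard Brownian increments along the edges. The function $\phi\in C^3(\mathbb R)$ takes values in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$, its first three derivatives are bounded, and $\phi'>0$.
\end{assumption}

\begin{assumption}\label{A2}
The true IA is $q=\sum_{j=1}^Jq_j\delta_{s_j}$, where $q_j>0$ and the \emph{sources} $s_1,\dots,s_J$ are distinct vertices with degrees $d_1,\dots,d_J$. It does not depend on $M$.
\end{assumption}

\begin{definition}[Admixture model on a habitat]
Given the allele frequencies, the genotypes $X_m\sim\mathrm{Bin}(2,L_m)$, with $L_m=\langle q,p_m\rangle$, are independent for $m=1,\dots,M$. Up to a constant, the log-likelihood of a probability measure $q'$ on $\HH_n$ is
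\[
\ell(q')=\sum_{m=1}^M\ell_m(\langle q',p_m\rangle),\qquad\ell_m(z)=X_m\log z+(2-X_m)\log(1-z).
\]
The ML-estimator $\hat q=(\hat q_s)_{s\in\HH_n}$ is any measurable maximizer of $\ell$.
\end{definition}

\begin{remark}[On the model]
The estimator is the usual supervised one and makes no use of geography. Brownian motion on a tree is the classical approximation to genetic drift of \citet{CSE1967}, and transformed Gaussian fields are used for geographic assignment by \citet{Wasser2004}. An example is $\phi(x)=\varepsilon+(1-2\varepsilon)/(1+e^{-\sigma x})$, where $\sigma>0$ sets the amount of drift. All probabilities refer to both the frequencies and the genotypes. Assumptions~\ref{A1} and~\ref{A2} are in force throughout.
\end{remark}

We will look at $\hat q$ on the scale $1/M$ around each source. Put
\[
a_j=\E\Big[\frac{2\phi'(G_1(s_j))^2}{L_1(1-L_1)}\Big]>0,\qquad\kappa_j=a_jq_j^2,\qquad T_M=M^{7/8}.
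\]
A \emph{direction} $e$ consists of a source $s_j$ and one of the $d_j$ edges at $s_j$. For $0\le t\le T_M$, let $s_e(t)$ be the point of this edge at distance $t/(\kappa_jM)$ from $s_j$. We take $M$ so large that these distances are below $1/2$.

\subsection{Estimating $q$ on the scale of the habitat}
On $[\varepsilon,1-\varepsilon]$, the first three derivatives of $\ell_m$ are bounded, and $\ell_m''\le-2$. With $\xi_m=\ell_m'(L_m)$ and $w_m=-\ell_m''(L_m)$, we have
\begin{equation}\label{eq:fisher}
\E[\xi_m|G_m]=0,\qquad\E[\xi_m^2|G_m]=\E[w_m|G_m]=\frac2{L_m(1-L_m)}.
\end{equation}
Write $G(s)=(G_m(s))_{m\le M}$, and define the centred fields
\[
Z(s)=\sum_m\xi_mp_m(s),\qquad Y(s,r)=\sum_m\big(w_mp_m(s)p_m(r)-\E[w_mp_m(s)p_m(r)]\big).
\]
We need a H\"older exponent close to $1/2$, and fix $\beta=0.499$.

\begin{lemma}[Moduli of continuity]\label{l:mod}
Both $|Z|_{1/4}$ and $\sup_{s,s'}|Y(s',\cdot)-Y(s,\cdot)|_{1/4}$ are $O_P(\sqrt M)$. Moreover, there is $\Gamma_M=O_P(1)$ such that, for all directions $e$, all $0\le t<t'\le T_M$ and $s=s_e(t)$, $s'=s_e(t')$, each of the quantities
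\begin{equation}\label{eq:four}
\begin{gathered}
|Z(s')-Z(s)|,\qquad|Y(s',\cdot)-Y(s,\cdot)|_{1/4},\\
\|G(s')-G(s)\|,\qquad\sqrt{M/\log M}\,\|G(s')-G(s)\|_\infty
\end{gathered}
\end{equation}
is at most $\Gamma_M(t'-t)^\beta(1+t')^{1/4}$.
\end{lemma}

\begin{proof}
For all $s,s'\in\HH$ and $k\ge2$, each quantity in \eqref{eq:four} has $L^k$-norm at most $C_k\sqrt{M\rho(s,s')}$. For the last two, this is a standard Gaussian bound. For the first, it is the Marcinkiewicz--Zygmund inequality. The same inequality bounds the $L^k$-norm of $Y(s',r')-Y(s,r')-Y(s',r)+Y(s,r)$ by $C_k\sqrt{M\rho(s,s')\rho(r,r')}$, and Kolmogorov's continuity criterion in $r$ gives the bound for the second.

Now apply Kolmogorov's criterion in $s$; its chaining proof works for any seminorm. On each edge, this gives the first claim. In the variable $t$, the moment bounds read $C_k\sqrt{t'-t}$. Hence the $\beta$-H\"older constants on $[0,\min(2^i,T_M)]$ have mean at most $C2^{i(1/2-\beta)}$. For $\Gamma_M$, take twice the sum of these constants with weights $2^{-i/4}$, $i\ge0$.
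\end{proof}

From now on, let $\mu=\hat q-q$ and $\Delta=(\langle\mu,p_m\rangle)_{m\le M}$, and let $\omega$ be the $L^1$-Wasserstein distance between $\hat q$ and $q$. The next lemma shows that $\hat q$ finds the right regions, however large $K$ is.

\begin{lemma}[Regional consistency]\label{l:cons}
For any sequence $n_M$, we have $\omega=O_P(M^{-1/4})$ and $\|\Delta\|^2=O_P(M^{7/16})$.
\end{lemma}

\begin{proof}
Since $0\le\ell(\hat q)-\ell(q)\le\langle\mu,Z\rangle-\|\Delta\|^2$, Lemma~\ref{l:mod} and \eqref{eq:holder} give
\begin{equation}\label{eq:basic}
\|\Delta\|^2\le O_P(\sqrt M)\,\omega^{1/4}.
\end{equation}
For a deterministic signed measure $\mu'$, put $\mathcal I(\mu')=\E[w_1\langle\mu',p_1\rangle^2]$. As $\omega$ is bounded,
\[
M\mathcal I(\mu)=\sum_mw_m\Delta_m^2-\iint Y\,d\mu\,d\mu=O_P(\sqrt M).
\]
It remains to show $\omega^2\le C\mathcal I(\mu)$. This gives the first claim, and \eqref{eq:basic} then gives the second.

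The function $b(s)=\E[\phi'(G_1(s))]$ is positive, and it is Lipschitz by It\^o's formula. Let $f$ be $1$-Lipschitz with $f(o)=0$. Consider the Wiener integral $\zeta=\int_\HH(f/b)'\,dG_1$, with all edges oriented away from $o$. Then $\E[\zeta^2]\le C$, and $\zeta$ has covariance $f(s)/b(s)$ with $G_1(s)-G_1(o)$. Gaussian integration by parts yields $\E[\zeta p_1(s)]=f(s)$. Thus
\[
\langle\mu',f\rangle^2=\E[\zeta\langle\mu',p_1\rangle]^2\le C\mathcal I(\mu')
\]
for all $\mu'$, and we conclude by Kantorovich duality.
\end{proof}

If the boundary of $B\subset\HH$ has distance at least $r$ from all sources, mass that is transported across it travels at least the distance $r$. Hence
\begin{equation}\label{eq:cross}
|\hat q(B)-q(B)|\le\omega/r.
\end{equation}

\subsection{A local limit theorem for the ML-estimator}
The \emph{star} with $d$ rays consists of $d$ copies of $[0,\infty)$, glued at their common centre $0$. Let $\nu_j^M$ be the measure on the star with $d_j$ rays that gives mass $\hat q_{s_e(t)}/q_j$ to the point $t$ of ray $e$, whenever $t\le T_M$ and $s_e(t)\in\HH_n$. It lives on a grid of mesh $\kappa_jM/n$. By \eqref{eq:cross}, its total mass is $1+O_P(M^{-1/8})$.

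To describe the limit, let $W_1,\dots,W_d$ be independent standard Brownian motions. Put $\mathbb L_\tau=\{\tau,2\tau,\dots\}$ for $0<\tau<\infty$, and $\mathbb L_0=(0,\infty)$. Define
\[
U_e(l)=\sup_{t\in\mathbb L_\tau}\frac{W_e(t)-l}t,\qquad l\ge0.
\]
Almost surely, $W_e(t)/t\to0$ and $W_e$ is unbounded above on $\mathbb L_\tau$. So the supremum is positive, and it is attained if $l>0$. It follows that $U_e:[0,\infty)\to(0,\infty]$ is convex, continuous and strictly decreasing to $0$.

If $U_e(l)<\infty$, let $\overline W{}_e^{\,l}$ be the least non-decreasing concave function on $[0,\infty)$ that is at least $l$ at $0$ and dominates $W_e$ on $\mathbb L_\tau$. It lies below the lines $t\mapsto l'+U_e(l')t$ for all $l'\ge l$. Hence it starts at $l$ with slope $U_e(l)$, and its slope tends to $0$.

\begin{definition}[The limit measure]\label{def:nu}
Let $\lambda=\min\{l\ge0:\sum_eU_e(l)\le1\}$ and $u_e=U_e(\lambda)$. The random probability measure $\nu_{d,\tau}$ on the star gives mass $1-\sum_eu_e$ to the centre. The mass of $(t,\infty)$ on ray $e$ is the right derivative of $\overline W{}_e^{\,\lambda}$ at $t$. We let $\nu_{d,\infty}$ be the unit mass at the centre.
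\end{definition}

\begin{theorem}[Local limit and threshold for consistency]\label{T1}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $M/n\to c\in[0,\infty]$, and put $\tau_j=\kappa_jc$. Then $(\nu_j^M)_{j\le J}$ converges in distribution to a vector of independent measures, distributed as $\nu_{d_j,\tau_j}$. Moreover,
\begin{equation}\label{eq:share}
\frac{\hat q_{s_j}}{q_j}\Rightarrow
\begin{cases}1,&c=\infty,\\(1-V_1-\dots-V_{d_j})^+,&0<c<\infty,\\0,&c=0.\end{cases}
\end{equation}
Here, the $V_i$ are independent and positive and, with $\Phi$ the standard normal distribution function,
\begin{equation}\label{eq:V}
\PP(V_i\le v)=\exp\Big(-\sum_{k\ge1}\frac1k\Phi\big(-v\sqrt{k\tau_j}\big)\Big),\qquad v>0.
\end{equation}
Consequently, for an arbitrary sequence $n_M$, we have $\hat q\to q$ in total variation, in probability, if and only if $K/M\to0$.
\end{theorem}

The proof rests on the first order condition for $\hat q$. Let $\hat\xi_m=\ell_m'(\langle\hat q,p_m\rangle)$ and $D(s)=\sum_m\hat\xi_mp_m(s)$. On $\HH_n$, this is the gradient of $\ell$ at $\hat q$, so
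\begin{equation}\label{eq:kkt}
\hat q\text{ is concentrated on the maximizers of }D\text{ over }\HH_n.
\end{equation}
For a direction $e$ at $s_j$, let $H_e^M(t)$ be the $\nu_j^M$-mass of $(t,\infty)$ on ray $e$, and put
\[
D_e(t)=q_j\big(D(s_e(t))-D(s_j)\big),\qquad W_e^M(t)=q_j\big(Z(s_e(t))-Z(s_j)\big).
\]

\begin{lemma}[Expansion of the gradient]\label{l:exp}
Jointly for all directions, the $W_e^M$ converge in distribution, locally uniformly, to independent standard Brownian motions. Moreover,
\begin{equation}\label{eq:exp}
D_e(t)=W_e^M(t)-\int_0^tH_e^M(u)\,du+R_e(t),
\end{equation}
where $R_e(0)=0$ and, uniformly in $0\le t<t'\le T_M$,
\begin{equation}\label{eq:rem}
|R_e(t')-R_e(t)|\le o_P(1)\,(t'-t)^\beta(1+t')^{1-\beta}.
\end{equation}
\end{lemma}

\begin{proof}
The processes $B_e(t)=\sqrt{\kappa_jM}(G_1(s_e(t))-G_1(s_j))$ are independent standard Brownian motions. For fixed $t$, their covariances with the $G_1(s_i)-G_1(o)$ are $O(M^{-1/2})$. So they are asymptotically independent of $(G_1(s_i))_{i\le J}$. The variable $W_e^M(t)$ is a sum of $M$ independent centred terms, each distributed as
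\[
q_j\xi_1\big(p_1(s_e(t))-p_1(s_j)\big)=\frac{\xi_1\phi'(G_1(s_j))B_e(t)}{\sqrt{a_jM}}+O\Big(\frac{B_e(t)^2}M\Big).
\]
By \eqref{eq:fisher} and the definition of $a_j$, the covariances of the $W_e^M$ converge to those of independent standard Brownian motions. Lyapunov's theorem gives convergence of the finite-dimensional distributions, and Lemma~\ref{l:mod} gives tightness.

Next, $\hat\xi_m=\xi_m-w_m\Delta_m+r_m$ with $|r_m|\le C\Delta_m^2$. Let $g(s)=\E[w_1p_1(s)\langle\mu,p_1\rangle]$, where here and in the rest of this proof $\mu$ is held fixed inside expectations. Then
\[
D(s)=Z(s)-Mg(s)-\langle\mu,Y(s,\cdot)\rangle+\sum_mr_mp_m(s).
\]
By \eqref{eq:holder} and Lemma~\ref{l:mod}, the increments of the last two terms between $s_e(t)$ and $s_e(t')$ are at most
\[
C\Gamma_M\big(\omega^{1/4}+\|\Delta\|^2\sqrt{(\log M)/M}\big)(t'-t)^\beta(1+t')^{1/4}.
\]
By Lemma~\ref{l:cons}, this is of the form \eqref{eq:rem}.

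It remains to compute the increments of $g$. Let $s=s_e(t)$, $s'=s_e(t')$ and $\eta=\rho(s,s')$, and suppose first that $\mu$ has no atom strictly between $s$ and $s'$. Let $B$ be the component of $\HH\setminus(s,s')$ that contains $s'$, and put $\zeta=G_1(s')-G_1(s)$ and $\iota=2/(L_1(1-L_1))$. An optimal coupling and Jensen's inequality give $\E[\langle\mu,p_1\rangle^2]\le C\omega$. So by \eqref{eq:fisher} and Taylor's formula,
\[
g(s')-g(s)=\E\big[\iota\,\phi'(G_1(s))\langle\mu,p_1\rangle\,\zeta\big]+O(\eta\sqrt\omega).
\]
For $r\notin(s,s')$, the covariance of $\zeta$ and $G_1(r)-G_1(o)$ is $\eta(1_B(r)-1_B(o))$. We integrate by parts in $\zeta$. Derivatives falling on $\iota\,\phi'(G_1(s))$ contribute $O(\eta\sqrt\omega)$. Therefore, with $\psi(r)=\E[\iota\,\phi'(G_1(s))\phi'(G_1(r))]$,
\[
g(s')-g(s)=\eta\,\big\langle\mu,\psi\cdot(1_B-1_B(o))\big\rangle+O(\eta\sqrt\omega)=\eta\big(\psi(s')\mu(B)+O(\sqrt\omega)\big).
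\]
The last step uses \eqref{eq:holder} for $\psi$ and $(\psi-\psi(s'))1_B$, which have bounded $\frac12$-H\"older seminorms.

Since $s$ and $s'$ are within $CM^{-1/8}$ of $s_j$, we have $\psi(s')=a_j+O(M^{-1/16})$. Applying \eqref{eq:cross} to the part of $\HH$ beyond $s_e(T_M)$ gives $\mu(B)=q_jH_e^M(u)+O(\omega M^{1/8})$ for $t<u<t'$. As $\eta=(t'-t)/(a_jq_j^2M)$, we find
\[
q_jM\big(g(s')-g(s)\big)=\int_t^{t'}\big(H_e^M(u)+o_P(1)\big)\,du,
\]
with an error that is uniform in $t,t'$. Cutting at the atoms of $\mu$ extends this to all $t<t'$, which proves \eqref{eq:exp} and \eqref{eq:rem}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $\lambda_j^M=q_j(\max_{\HH_n}D-D(s_j))\ge0$. By \eqref{eq:kkt}, $D_e\le\lambda_j^M$ on the grid, with equality at the atoms of $\nu_j^M$.

\emph{Step 1: Tightness.} Fix $u>0$ and suppose that $H_e^M(T)>u$. Then $t^*=\min\{t:H_e^M(t)\le u\}$ is an atom, $t^*>T$, and $H_e^M>u$ on $[0,t^*)$. By Lemmas~\ref{l:mod} and~\ref{l:exp},
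\[
0\le D_e(t^*)\le\Gamma_M(1+t^*)^{3/4}-ut^*+o_P(1)(1+t^*).
\]
Hence $\lim_{T\to\infty}\limsup_M\PP(H_e^M(T)>u)=0$. So $\nu_j^M$ is tight, and its limit points are probability measures. If $c=\infty$, the centre is eventually the only grid point in any bounded set, and the convergence follows. Let $c<\infty$ from now on. The sequence $\lambda_j^M$ is also tight, because with high probability there is an atom within a bounded distance of the centre, where $D_e=O_P(1)$.

\emph{Step 2: Identification of the limit.} By Skorokhod's theorem, we may assume along a subsequence that $(W_e^M,R_e,\nu_j^M,\lambda_j^M)$ converges almost surely to some $(W_e,0,\nu_j,\lambda_j)$, jointly in $e$ and $j$. Let $H_e(t)$ be the $\nu_j$-mass of $(t,\infty)$ on ray $e$, and $f_e(t)=\lambda_j+\int_0^tH_e(u)\,du$. By \eqref{eq:exp}, $D_e-\lambda_j^M\to W_e-f_e$ locally uniformly. Every point of $\mathbb L_{\tau_j}$ is a limit of grid points, and every point in the support of $\nu_j$ is a limit of atoms. Thus the support lies in $\mathbb L_{\tau_j}\cup\{0\}$ on each ray, and
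\[
W_e\le f_e\text{ on }\mathbb L_{\tau_j},\qquad W_e=f_e\text{ on the support of }\nu_j.
\]
The function $f_e$ is non-decreasing and concave. It is linear on each gap of the support, and constant beyond the last support point if there is one. So any non-decreasing concave function that is at least $\lambda_j$ at $0$ and dominates $W_e$ on $\mathbb L_{\tau_j}$ dominates $f_e$. This shows $f_e=\overline W{}_e^{\,\lambda_j}$.

In particular $H_e(0)=U_e(\lambda_j)$, and so $\sum_eU_e(\lambda_j)\le1$, the sum being over the directions at $s_j$. If $\lambda_j>0$, the centre is not in the support, and the sum equals $1$. By strict monotonicity, $\lambda_j$ is the number $\lambda$ of Definition~\ref{def:nu}. Hence $\nu_j$ is the measure $\nu_{d_j,\tau_j}$ built from the Brownian motions at $s_j$. These are independent for different $j$.

\emph{Step 3: The mass at the source.} The centre has limiting mass $(1-\sum_eU_e(0))^+$. If $c=0$, then $U_e(0)=\infty$, and \eqref{eq:share} follows from the portmanteau theorem. If $0<c<\infty$, the other grid points stay away from the centre, and \eqref{eq:share} holds with $V_e=U_e(0)$. The event $V_e\le v$ says that the random walk $S_k=W_e(k\tau_j)-vk\tau_j$ never becomes positive. This has probability $\exp(-\sum_k\PP(S_k>0)/k)$ \citep[Section~XII.7]{Feller1971}, which is \eqref{eq:V}. The last claim follows by passing to subsequences along which $M/n$ converges.
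\end{proof}

\subsection{The Poisson--Dirichlet limit}
We come to the main result. Let $\hat q^{\downarrow}$ be the sequence of entries of $\hat q$ in decreasing order, padded with zeros.

\begin{theorem}[Spurious admixture is Poisson--Dirichlet]\label{T2}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $M\to\infty$ with $K/M\to\infty$. Let $(P_{j,i})_{i\ge1}\sim\PD(d_j)$ be independent for $j=1,\dots,J$. Then, in the space of summable sequences,
\[
\hat q^{\downarrow}\Rightarrow\big(q_jP_{j,i}:j\le J,\ i\ge1\big)^{\downarrow}.
\]
In particular, for a non-admixed individual on a cline, the limit is $\PD(2)$ if the origin is an interior point, and $\PD(1)$ if it is an end point.
\end{theorem}

There are two things to prove. We have to find the law of $\nu_{d,0}$. We also have to show that an atom of the limit comes from a single reference population. Theorem~\ref{T1} alone would allow its mass to be shared by many close neighbours.

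\begin{lemma}[Law of the limit measure]\label{l:law}
Almost surely, $\nu_{d,0}$ is purely atomic, with no atom at the centre and finitely many atoms in each bounded set. The masses $(u_1,\dots,u_d)$ of the rays are uniformly distributed on the simplex, and the ranked atoms have law $\PD(d)$.
\end{lemma}

\begin{proof}
We use two classical facts about a standard Brownian motion $W$.
\begin{itemize}
\item[(a)] The least concave majorant of $W$ on $[0,\infty)$ is piecewise linear, with vertices accumulating only at $0$ and $\infty$. The pairs (slope, length) of its faces form a Poisson process, and the slopes have intensity $dv/v$ on $(0,\infty)$. See \citet[Theorem~2.1]{Groeneboom1983} and \citet[Section~2]{OP2022}.
\item[(b)] For $l>0$, $\max_t(W(t)-lt)$ is exponential with rate $2l$. Given that it equals $u$, the time at which it is attained is distributed as the hitting time of $u$ by a Brownian motion with drift $+l$, and so has mean $u/l$ \citep{Williams1974}.
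\end{itemize}
Since $U_e(0)=\infty$, we have $\lambda>0$ and $\sum_eu_e=1$. The function $\overline W{}_e^{\,\lambda}$ follows the line $\lambda+u_et$ until this line touches $W_e$, and then follows the concave majorant of $W_e$. With (a), this gives the first claim. It also shows that the atoms on ray $e$ are the lengths of the pieces into which $(0,u_e)$ is cut by the slopes of that majorant.

\emph{Step 1: The masses of the rays.} Time inversion gives $U_e(l)=\max_t(\widetilde W_e(t)-lt)$ for the Brownian motion $\widetilde W_e(t)=tW_e(1/t)$. Wherever $U_e$ is differentiable, $-U_e'(l)$ is the time of this maximum. Put $S=\sum_eU_e$ and $\Theta=(U_1,\dots,U_d)/S$. By (b), for fixed $l$, the vector $\Theta(l)$ is uniform on the simplex and independent of $S(l)$, and
\[
\E\big[-S'(l)\,\big|\,U_1(l),\dots,U_d(l)\big]=S(l)/l.
\]
The function $S$ is a convex decreasing bijection of $(0,\infty)$, and $u=\Theta(S^{-1}(1))$. By Brownian scaling, $l\mapsto yU_e(yl)$ has the law of $U_e$ for each $y>0$. So the law of $\Theta(S^{-1}(y))$ does not depend on $y$. For bounded measurable $f$, the substitution $y=S(l)$ now gives
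\begin{align*}
\E[f(u)]&=\E\int_0^1f\big(\Theta(S^{-1}(y))\big)\,dy\\
&=\int_0^\infty\E\Big[f(\Theta(l))1_{\{S(l)\le1\}}\frac{S(l)}l\Big]dl=C_0\,\E[f(\Theta(1))],
\end{align*}
where $C_0$ does not depend on $f$. Taking $f=1$ shows $C_0=1$, so $u$ is uniform.

\emph{Step 2: The atoms on the rays.} For $v\in(0,\infty)^d$, let $\mathcal G_v$ be generated by the faces of the majorant of $W_e$ with slope greater than $v_e$, for all $e$. Put $\Lambda_e(x)=\max_t(W_e(t)-xt)$. This is the sum of $\text{length}\cdot(\text{slope}-x)^+$ over all faces, so it is $\mathcal G_v$-measurable for $x\ge v_e$. For $l,x>0$, we have $U_e(l)\ge x$ if and only if $\Lambda_e(x)\ge l$. With $l_v=\min_e\Lambda_e(v_e)$, it follows that $U_e(l_v)=\sup\{x\ge v_e:\Lambda_e(x)\ge l_v\}$ is $\mathcal G_v$-measurable, and
\[
\{u_e\ge v_e\text{ for all }e\}=\{\lambda\le l_v\}=\{S(l_v)\le1\}\in\mathcal G_v.
\]
Round each $u_e$ down to a point $u_e^{(k)}$ of $\exp(2^{-k}\mathbb Z)$. Since $\mathcal G_v$ decreases in $v$, the last display implies $\{u^{(k)}=v\}\in\mathcal G_v$. By (a), the slopes below $u_e^{(k)}$, divided by $u_e^{(k)}$, therefore form $d$ independent Poisson processes of intensity $dx/x$ on $(0,1)$, which are independent of $u^{(k)}$. Letting $k\to\infty$, the same holds for $u$.

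Thus the ranked atoms on ray $e$ are $u_e$ times a $\PD(1)$ sequence, and these sequences are independent of each other and of the uniform vector $u$. The normalized jumps of a gamma subordinator on $[0,d]$, grouped by unit intervals, have the same description. This proves the last claim.
\end{proof}

\begin{lemma}[Atoms do not split]\label{l:split}
Let $K/M\to\infty$, let $e$ be a direction at $s_j$, and let $0<t_0<T$. Then the probability that $\nu_j^M$ has two atoms in $[t_0,T]$ on ray $e$ at distance less than $\eta_*$ tends to $0$ if we first take $\limsup_M$ and then let $\eta_*\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:kkt}, two atoms are two grid points at which $D_e$ is maximal. A Brownian motion is unlikely to come close to such a tie, but the coefficients $\hat\xi_m$ in $D_e$ depend on the paths $G_m$. We remove this dependence by refitting the model without the populations in a short interval.

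Write $G(t)$ for $G(s_e(t))$, and let $h=\kappa_jM/n\to0$ be the mesh of the grid. Let $\Omega_A$ be the event that $D_e$ and $G$ (in the Euclidean norm) are $\beta$-H\"older on $[0,T+1]$ with constant $A$, that $\|\Delta\|^2\le\sqrt M$, and that $\sum_m\xi_m^2\phi'(G_m(0))^2\ge a_jM/2$. By Lemmas~\ref{l:mod}, \ref{l:cons} and~\ref{l:exp} and the law of large numbers, $\liminf_M\PP(\Omega_A)\to1$ as $A\to\infty$. We fix $A$ and let constants depend on it.

\emph{Step 1: Leaving out an interval.} Let $I=[x,y]\subset[0,T+1]$ have its end points on the grid, and $|I|\le1$. Let $\mathcal F_I$ be generated by the genotypes and by the $G_m$ outside $s_e((x,y))$. The genotypes depend on the $G_m$ only through their values at vertices. So, given $\mathcal F_I$, the $G_m$ are independent Brownian bridges on $I$.

Let $q^I$ maximize $\ell$ among probability measures on $\HH_n\setminus s_e((x,y))$. Its fitted values $L_m^I=\langle q^I,p_m\rangle$ are unique by strict concavity, and hence $\mathcal F_I$-measurable. With $\xi_m^I=\ell_m'(L_m^I)$, put
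\[
B_I(t)=q_j\sum_m\xi_m^I\phi'(G_m(x))\big(G_m(t)-G_m(x)\big),\qquad t\in I.
\]
Given $\mathcal F_I$, this is a Brownian bridge from $0$ to $B_I(y)$ with variance parameter $\sigma_I^2=(a_jM)^{-1}\sum_m(\xi_m^I)^2\phi'(G_m(x))^2$. We claim that on $\Omega_A$, for large $M$ and all such $I$,
\begin{equation}\label{eq:cavity}
\sup_{t\in I}|D_e(t)-D_e(x)-B_I(t)|\le C|I|^{3\beta/2},\qquad\sigma_I^2\ge\tfrac14.
\end{equation}
Let $\tilde q$ arise from $\hat q$ by moving the mass in $(x,y)$ to $x$. Denote the vectors of fitted values of $\tilde q$ and $\hat q$ by $\tilde L$ and $\hat L$. On $\Omega_A$, both $\|\tilde L-\hat L\|$ and $|\langle\tilde q-\hat q,D\rangle|$ are at most $C|I|^\beta$. Moreover, $\langle q^I-\hat q,D\rangle\le0$ by \eqref{eq:kkt}. Two Taylor expansions at $\hat q$ give
\[
\ell(\hat q)-C|I|^\beta\le\ell(\tilde q)\le\ell(q^I)\le\ell(\hat q)-\|L^I-\hat L\|^2.
\]
Hence $\|\xi^I-\hat\xi\|\le C|I|^{\beta/2}$. The difference in \eqref{eq:cavity} is at most
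\[
C\|\xi^I-\hat\xi\|\,\|G(t)-G(x)\|+C\|G(t)-G(x)\|^2,
\]
which proves the first bound. The second holds because the vectors $(\xi_m^I\phi'(G_m(x)))_m$ and $(\xi_m\phi'(G_m(0)))_m$ have distance at most $CM^{1/4}$.

\emph{Step 2: Five nested intervals.} Suppose that $\Omega_A$ occurs and that $t_1<t_2$ are atoms in $[t_0,T]$ with $t_2-t_1<\eta_*$. Choose a longest interval $[z,z+\eta]\subset[t_1,t_2]$ with $\eta\in\{h,2h,4h,\dots\}$ and $z\in\eta\mathbb Z$. By maximality,
\begin{equation}\label{eq:pair}
t_1\in[z-2\eta,z],\qquad t_2\in[z+\eta,z+3\eta].
\end{equation}
We now fix $\eta<\eta_*$ and $z\in[t_0,T]$, and bound the probability that $\Omega_A$ occurs and atoms as in \eqref{eq:pair} exist.

Put $\eta_k=\eta^{(2/3)^k}$ for $k=0,\dots,4$. Let $I_0=[z-2\eta,z+4\eta]$, and for $k\ge1$ let $I_k$ be the smallest interval with end points on the grid that contains $[z-\eta_k,z+\eta_k]$. Then $\eta_k\le|I_k|\le6\eta_k$. If $\eta_*$ is small, these intervals lie in $[0,T+1]$, and $I_{k-1}$ lies in the middle third of $I_k$. For a constant $C_1$, consider the following events.
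\begin{itemize}
\item[$E_0$:] $\sigma_{I_0}^2\ge1/4$, and the maxima of $B_{I_0}$ over the grid points of the two intervals in \eqref{eq:pair} differ by at most $C_1\eta^{3\beta/2}$.
\item[$E_k$:] (for $k=1,\dots,4$) $\sigma_{I_k}^2\ge1/4$, and $|B_{I_k}|\le C_1\eta_k^\beta$ at the end points of $I_k$ and $I_{k-1}$. In addition, on each component of $I_k\setminus I_{k-1}$, the function $B_{I_k}$ exceeds its value at the adjacent end point of $I_{k-1}$ by at most $C_1\eta_{k-1}^\beta$.
\end{itemize}
If $\Omega_A$ occurs and the two atoms exist, all five events occur, provided $C_1$ is large. For $E_0$, use \eqref{eq:cavity} and the fact that both grid maxima of $D_e$ equal $\lambda_j^M$. For $E_k$, note that $D_e\le\lambda_j^M+Ah^\beta$ on $I_k$, where $h\le\eta$, while $D_e\ge\lambda_j^M-A|I_{k-1}|^\beta$ on $I_{k-1}$. Then use \eqref{eq:cavity}, the H\"older bound for $D_e$, and $\eta_k^{3/2}=\eta_{k-1}$.

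\emph{Step 3: Their probability.} Condition on $\mathcal F_{I_0}$ and on the increments of $B_{I_0}$ within each of the two intervals in \eqref{eq:pair}. The increment over $[z,z+\eta]$ is then normal with variance $\sigma_{I_0}^2\eta/2$, and the difference of the two maxima is this increment plus a constant. Hence
\[
\PP(E_0|\mathcal F_{I_0})\le C\eta^{3\beta/2-1/2}=C\eta^{0.2485}.
\]
A Brownian bridge of length $l$ and variance parameter $\sigma^2$ stays below a level that exceeds its end values by $y,y'\ge0$ with probability $1-\exp(-2yy'/(\sigma^2l))\le2yy'/(\sigma^2l)$. Given $\mathcal F_{I_k}$ and the values of $B_{I_k}$ at the end points of $I_{k-1}$, the two outer pieces of $B_{I_k}$ are independent bridges of length at least $\eta_k/3$. So, for $k\ge1$,
\[
\PP(E_k|\mathcal F_{I_k})\le C\Big(\frac{\eta_{k-1}^\beta\eta_k^\beta}{\eta_k}\Big)^2\le C\,\frac{\eta_{k-1}}{\eta_k}\,\eta^{-0.004}.
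\]
We have $\mathcal F_{I_4}\subset\dots\subset\mathcal F_{I_0}$, and $E_k\in\mathcal F_{I_{k-1}}$ for $k\ge1$. Conditioning successively gives
\[
\PP(E_0\cap\dots\cap E_4)\le C\eta^{0.2485}\,\eta^{1-16/81}\,\eta^{-0.016}\le C\eta^{1.03}.
\]
There are at most $C/\eta$ values of $z$. Summing over these and over $\eta=2^ih<\eta_*$, the probability in the lemma is at most $\PP(\Omega_A^c)+C\eta_*^{0.03}$. Now let $M\to\infty$, $\eta_*\to0$ and $A\to\infty$, in this order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
By Theorem~\ref{T1} and Skorokhod's theorem, we may assume that $\nu_j^M\to\nu_j$ almost surely, for independent $\nu_j$ distributed as $\nu_{d_j,0}$. Fix $\gamma>0$. By Lemmas~\ref{l:law} and~\ref{l:split}, there are $0<\eta_*<t_0<T$ such that the following holds with probability at least $1-\gamma$ for all large $M$. Each $\nu_j$ has mass at least $1-\gamma$ at distances in $[2t_0,T-t_0]$ from the centre. On each ray, neither $\nu_j$ nor $\nu_j^M$ has two atoms in $[t_0,T]$ closer than $\eta_*$.

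On this event, consider the finitely many atoms of $\nu_j$ at distances in $[2t_0,T-t_0]$. Their neighbourhoods of radius $\eta_*/3$ are disjoint. The $\nu_j^M$-mass of each neighbourhood converges to the mass of the atom, and is carried by a single grid point. Match these grid points with the atoms. The unmatched entries of $\hat q$ have total mass at most $\gamma+o(1)$. Ranking does not increase $\ell^1$-distances, so $\hat q^\downarrow$ is within $2\gamma+o(1)$ of the ranked atoms of $q_1\nu_1,\dots,q_J\nu_J$. Their law is given by Lemma~\ref{l:law}.
\end{proof}

\subsection{The barplot as a confidence region}
By Lemma~\ref{l:law}, the part of the bar that lies on one side of the true origin in a dense cline is asymptotically uniform. This suggests reading the barplot as a confidence distribution. For $0<\alpha<1$, let
\[
\mathcal C_\alpha=\big\{s\in\HH:\text{ every component of }\HH\setminus\{s\}\text{ has }\hat q\text{-mass at most }1-\alpha/2\big\}.
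\]
On a cline, this is the interval between the $\alpha/2$- and the $(1-\alpha/2)$-quantile of $\hat q$. To find it, stack the populations in geographic order and cut off $\alpha/2$ at each end of the bar. The region turns out to be valid for every spacing of the reference populations.

\begin{theorem}[Coverage]\label{T3}
Let Assumptions~\ref{A1} and~\ref{A2} hold with $q=\delta_{s_1}$ and $d_1=2$. For every sequence $n_M$, the diameter of $\mathcal C_\alpha$ is $O_P(1/M)$, and
\[
\liminf_{M\to\infty}\PP(s_1\in\mathcal C_\alpha)\ge1-\alpha.
\]
If $K/M\to\infty$, then $\PP(s_1\in\mathcal C_\alpha)\to1-\alpha$.
\end{theorem}

\begin{proof}
By passing to subsequences, assume $\kappa_1M/n\to\tau\in[0,\infty]$. Any ball around $s_1$ with $\hat q$-mass above $1-\alpha/2$ contains $\mathcal C_\alpha$, so the bound on the diameter follows from the tightness of $\nu_1^M$. If $\tau=\infty$, the coverage tends to $1$ by \eqref{eq:share}.

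If $\tau<\infty$, Theorem~\ref{T1} shows that the $\hat q$-masses of the two components of $\HH\setminus\{s_1\}$ converge in distribution to $(u_1,u_2)$. Here we use that the centre has no limiting mass if $\tau=0$, and is isolated in the grid if $\tau>0$. For $\tau=0$, $u_1=1-u_2$ is uniform, and the coverage tends to $1-\alpha$. For $0<\tau<\infty$, by symmetry and the portmanteau theorem, it suffices to prove
\begin{equation}\label{eq:super}
\PP(u_1>1-b)\le b,\qquad0<b<1.
\end{equation}
Put $a=1-b$ and
\[
A_1=\max_{k\ge0}\big(W_1(k\tau)-ak\tau\big),\qquad A_2=\max_{k\ge0}\big(W_2(k\tau)-bk\tau\big),\qquad Q=A_1-A_2.
\]
If $u_1>a$, then $u_2<b$. Since $u_e=U_e(\lambda)$ and $\lambda\ge0$, this implies $A_1>\lambda\ge A_2$. So we have to show $\PP(Q>0)\le b$.

The variables $A_1,A_2$ are independent, non-negative and integrable. Let $\zeta\sim N(0,\tau)$ be independent of both. Splitting off the first step of each walk, $A_1$ has the law of $(A_1+\zeta-a\tau)^+$, and $A_2$ has the law of $(A_2-\zeta-b\tau)^+$. As $A_1,A_2\ge0$, this gives
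\[
Q^+\overset d=(Q+\zeta-a\tau)^+,\qquad Q^-\overset d=(Q+\zeta+b\tau)^-.
\]
By the second identity, $\E[(Q+\zeta+b\tau)^+]=\E[Q]+b\tau+\E[Q^-]=\E[Q^+]+b\tau$. Using the first identity twice,
\begin{align*}
b\tau&=\E[(Q+\zeta+b\tau)^+]-\E[(Q+\zeta-a\tau)^+]=\int_{-a\tau}^{b\tau}\PP(Q+\zeta+x>0)\,dx\\
&\ge\tau\,\PP(Q+\zeta-a\tau>0)=\tau\,\PP(Q>0).
\end{align*}
This proves \eqref{eq:super}.
\end{proof}

\section{Applications}\label{S3}
We evaluate the limit laws for a non-admixed individual. All numbers come from the formulas above; we make no claim about the speed of convergence.

\subsection{Barplots in a dense database}
Under $\PD(d)$, the expected sum of squares is $1/(d+1)$, and the expected number of entries above $x$ is $\int_x^1d(1-y)^{d-1}y^{-1}dy$ \citep[Chapter~9]{Kingman1993}. For $x\ge1/2$, this integral is the probability that the largest entry exceeds $x$. If $K/M\to\infty$, Theorem~\ref{T2} gives the following limits.

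\begin{center}
\begin{tabular}{lccc}
\hline
&end point&interior point&branch point\\
&$d=1$&$d=2$&$d=3$\\
\hline
$\E[\sum_s\hat q_s^2]$&$1/2$&$1/3$&$1/4$\\
$\PP(\max_s\hat q_s>0.5)$&0.69&0.39&0.20\\
$\PP(\max_s\hat q_s>0.75)$&0.29&0.075&0.019\\
mean number of $\hat q_s>0.05$&3.0&4.1&4.8\\
\hline
\end{tabular}
\end{center}

So an individual with a single origin inside a cline is assigned, on average, about four populations with more than 5\% each. The statistic $\max_s\hat q_s$, which \citet{Dette2026} use for fixed $K$, has a non-degenerate limit in this regime although its true value is~$1$.

\subsection{When is a database dense?}
Let $s'$ be a neighbour of the origin $s_1$ in $\HH_n$, and $\bar p=(p_1(s_1)+p_1(s'))/2$. As $n\to\infty$, the average fixation index between the two populations is
\[
F_{ST}=\E\Big[\frac{(p_1(s')-p_1(s_1))^2}{4\bar p(1-\bar p)}\Big]\sim\frac{a_1}{8n}.
\]
Hence the parameter $\tau_1$ in Theorem~\ref{T1} is the limit of $8MF_{ST}$. To illustrate the order of magnitude, the 56 markers of the forensic panel in \citet{PR2022} and a value $F_{ST}=0.001$ between neighbours would give $\tau_1\approx0.45$. For this value and $d_1=2$, the limiting probability that the true population receives more than half of the bar is at most $\PP(V_1\le1/2)^2\approx0.15$.

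\section{Discussion}
Spurious admixture does not require a wrong model, a missing population or noisy allele frequencies. In the model studied here, it arises as soon as the number of reference populations is comparable with the number of markers. For denser databases, further markers move the estimated sources closer to the true ones, but the sizes of the pieces in the barplot keep the same limit law.

Two summaries of the barplot remain reliable for all $K$. Sums of $\hat q$ over regions whose boundaries avoid the sources are consistent, by \eqref{eq:cross}. For a non-admixed individual inside a cline, the spread of the bar gives a confidence interval for the origin, by Theorem~\ref{T3}. The latter needs no variance estimate and no tuning parameter, and complements the error bars of \citet{PR2022}, which are derived for fixed $K$ and $q$ in the interior of the simplex.

The results have clear limits. The proofs use the Brownian roughness of the allele frequencies and their distance from $0$ and $1$, so they do not cover the Wright--Fisher diffusion with its boundaries. We have also excluded linkage, drift that is private to single populations, and sampling error in the reference frequencies. All statements are for a fixed true IA. Finally, the reduction to concave majorants needs a habitat that is locally one-dimensional. We do not know the corresponding limit law for a two-dimensional habitat.

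\end{document}
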